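# Counting the Optimal Baire Distances of Multi-Channel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Baire distance on multi-channel data is given by a permutation of the channels and a base $\epsilon\in(0,1)$. The permutation is optimal if it minimises the sum of all pairwise distances. We ask how many permutations one dataset can require as the base varies. For $n$ channels and arbitrarily many points, the worst case lies between $8^{n/2-o(n)}$ and $8^{n+o(n)}$. For $N$ points, with the number of channels and the alphabet unrestricted, it is $N^{(1+o(1))N}$. In contrast, every dataset has a set of $O(\delta^{-1}\log\delta^{-1})$ permutations which contains, for each base, one within a factor $1+\delta$ of the optimum. This existence bound is independent of $n$ and $N$, and it is sharp up to a constant factor as $\delta\to0$.

## Keywords

**Baire Distance, Ultrametrics, Dendrograms, Parametric Shortest Paths, Simultaneous Approximation**

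## 1. Introduction

The Baire distance yields a hierarchical classification of data by their common prefixes [1]. Bradley and Braun [2] let it depend on a permutation of the channels and on a base $\epsilon$, and select the permutation with the smallest sum of distances. They advocate varying the base, and they treat the limit $\epsilon\to0$. The opposite limit $\epsilon\to1$ is a submodular minimum linear ordering problem in the sense of [3]. It is natural to ask what lies in between. How many optimal Baire distances does a dataset have, and how many remain if a small loss is accepted? We know of no earlier work on these questions.

The first question concerns parametric shortest paths. On graphs with $v$ vertices and linear weights, the worst-case number of shortest paths is $v^{\Theta(\log v)}$ [4] [5] [6], and polynomial weights are treated in [7]. The graph of [2] has $2^n$ vertices, so these upper bounds are weaker than the trivial bound $n!$. The lower bounds use specially designed graphs.

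We show that, with arbitrarily many points, the answer lies between $8^{n/2-o(n)}$ and $8^{n+o(n)}$. In particular, it is exponentially larger than the number of subsets of channels. For $N$ points, arbitrarily many channels and an arbitrary alphabet, it is $N^{(1+o(1))N}$. Over a large alphabet, $O(n^3)$ points already force exponentially many optimal permutations inside any prescribed interval of bases.

The upper bounds adapt the halving argument of [4], which was applied to the Birkhoff polytope in [8]. The lower bound $8^{n/2-o(n)}$ uses write-once memory codes [9], and the idea from [5] [6] that a shortest path can spell out the digits of the parameter.

The second question concerns portfolios in the sense of [10]. The general bounds recorded there for the top-$k$ and $L_p$ norms, which also form one-parameter families, are $O(\delta^{-1}\log d)$ in dimension $d$. For many ordering problems, doubling gives a single solution within a factor $4$ for all objectives [10] [11].

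We prove that for Baire distances the worst-case portfolio size for the factor $1+\delta$ is $\Theta(\delta^{-1}\log\delta^{-1})$, with no dependence on the size of the data. The upper bound is an existence result, and it holds for every monotone subadditive set function. The lower bound is a reduction to a bidding problem whose optimal ratio is known from contract scheduling [12].

## 2. Optimal Baire Distances for a Varying Base

This section fixes the notation, bounds the number of optimal permutations from above, and then gives three constructions of datasets for which that number is large.

### 2.1. Baire Distances and Covers

A *dataset* is a set $X$ of $N\ge2$ points with $n\ge 1$ channels $p_1,\dots,p_n\colon X\to V$. It is *binary* if $|V|=2$. Different points may have the same values, and channels may be repeated. For $\sigma\in S_n$, the sets $J_k^\sigma=\{\sigma(1),\dots,\sigma(k)\}$ are the *prefixes* of $\sigma$. Let $\ell_\sigma(x,y)$ be the largest $k\le n$ such that $x$ and $y$ agree on $J_k^\sigma$. The cost function and its minimum are

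$$E^\sigma(\epsilon)=\sum_{\{x,y\}}\epsilon^{\ell_\sigma(x,y)},\qquad E^*(\epsilon)=\min_{\sigma\in S_n}E^\sigma(\epsilon),$$

where the sum runs over the $G=\binom N2$ pairs of different points. The sum used in [2] equals $2E^\sigma(\epsilon)+N\epsilon^n$ and has the same minimisers.

Let $g(I)$ be the number of pairs which differ in some channel of $I$. Then $g$ is monotone, $g(\varnothing)=0$, and $g(I\cup I')\le g(I)+g(I')$. For $k<n$, exactly $g(J^\sigma_{k+1})-g(J^\sigma_k)$ pairs have $\ell_\sigma=k$. Summation by parts gives

$$E^\sigma(\epsilon)=G\epsilon^n+\frac{1-\epsilon}{\epsilon}\sum_{k=1}^n g(J_k^\sigma)\,\epsilon^{k}.\tag{1}$$

**Definition 2.1.** *A set $\mathcal C\subseteq S_n$ is a $\rho$-cover if $\min_{\sigma\in\mathcal C}E^\sigma(\epsilon)\le\rho E^*(\epsilon)$ for all $\epsilon\in(0,1)$. The least size of a $1$-cover is denoted by $\varphi(X)$.*

Thus permutations with the same cost function are counted at most once. Adding constant channels does not change $\varphi(X)$, because moving them to the front never increases the cost.

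### 2.2. Upper Bounds

Let $\Gamma_r$ be the directed graph on the subsets of $\{1,\dots,r\}$ whose edges add one element. A *full path* leads from $\varnothing$ to $\{1,\dots,r\}$.

**Lemma 2.2.** *Let a subgraph of $\Gamma_r$, $r\ge1$, contain a full path, and let each edge weight be a monomial $a\epsilon^b$. Then some set of at most $r^78^{r+1}$ full paths contains a shortest one for every $\epsilon\in(0,1)$.*

*Proof.* Let $t(r)$ be the least number such that, for every such graph of dimension at most $r$, the range $(0,1)$ can be cut into at most $t(r)$ intervals, on each of which a single path is shortest. Clearly $t(1)=1$.

For $r\ge2$ put $t'=t(\lceil r/2\rceil)$. There are $M\le 2^r/\sqrt r$ sets $J$ of size $\lfloor r/2\rfloor$. If $J$ lies on a full path, let $f_J(\epsilon)$ be the least length of such a path. Optimising the two halves separately, we obtain at most $2t'$ intervals, on each of which $f_J$ is given by a single path.

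Two of these functions have a common subdivision into at most $4t'$ intervals. On each of them, their difference is a polynomial with at most $2r$ terms. By Descartes' rule it vanishes identically or has fewer than $2r$ positive zeros. Cutting at all subdivision points and all these zeros leaves at most

$$2t'M+8rt'\binom M2\le4rM^2t'\le4^{r+1}t'$$

intervals, and inside each of them the order of the $f_J$ is constant. Since $\lceil r/2\rceil\le 2r/3$ and $(2/3)^7<1/16$, induction gives $t(r)\le r^716^r$. The paths which describe the $f_J$ number at most $2t'M\le r^78^{r+1}$. □

**Proposition 2.3.** *Every dataset satisfies $\varphi(X)\le n^78^{n+1}$ and $\varphi(X)\le N^716^NN!$.*

*Proof.* Give the edge $(I,I')$ of $\Gamma_n$ the weight $(g(I')-g(I))\epsilon^{|I|}$. As observed in [2], the shortest full paths correspond to the optimal permutations. Lemma 2.2 gives the first bound.

For a partition $P$ of $X$, let $\kappa(P)$ be the number of channels which are constant on each block of $P$. Consider the maximal chains of partitions, which lead from $\{X\}$ to the singletons by splitting one block in two at each step. A step which splits a block of $P$ into $B$ and $B'$ gets the weight $|B||B'|\epsilon^{\kappa(P)}$. Thus each pair contributes $\epsilon^{\kappa(P)}$ to the length of a chain, where $P$ is the last partition keeping it together.

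Along a chain, the sets of channels counted by $\kappa$ increase. A permutation having these sets as prefixes costs at most the length of the chain, for every $\epsilon$. Conversely, the partitions induced by the prefixes of any $\sigma$ extend to a maximal chain. A pair with $\ell_\sigma=j$ is last together in a partition with $\kappa\ge j$, so this chain has length at most $E^\sigma(\epsilon)$. It therefore suffices to find a set of chains containing a shortest one for every $\epsilon$.

The blocks of a chain form one of the $(2N-3)!!\le2^NN!$ binary dendrograms on $X$. For a fixed dendrogram, identify a partition with the set of inner nodes already split. The chains then become the full paths of a subgraph of $\Gamma_{N-1}$. Applying Lemma 2.2 to every dendrogram gives the second bound. □

### 2.3. Dependence on the Number of Points

Let $B_m$ be the number of partitions of an $m$-element set. Recall that $B_m=m^{(1+o(1))m}$.

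**Lemma 2.4.** *For $N\ge7$ there is a dataset of $N$ points with $\varphi(X)\ge B_{N-6}/N^{48}$.*

*Proof.* Let $X$ consist of a set $Y$ of $N-6$ points and three further pairs. Identify a partition of $Y$ with the set of pairs it separates. At least $B_{N-6}/N^2$ of these sets have the same size. At most $N^{46}$ sets of pairs differ from a given one in fewer than $24$ pairs. A greedy choice thus yields $M\ge B_{N-6}/N^{48}$ partitions $P_{M+1},\dots,P_{2M}$ which separate equally many pairs and have mutual symmetric differences of size at least $24$. For $j\ne j'$, the partition $P_{j'}$ then separates at least $12$ pairs which $P_j$ keeps together.

Put $L=2M+1$. For each $j$ we take a family of channels which induce $P_j$ on $Y$ and separate $Y$ and the three pairs from one another. The family consists of

- $L-j$ channels splitting none of the three pairs,
- $2j$ channels splitting only the first pair,
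- $R$ channels splitting all three pairs, where $R$ is large.

A channel of the first kind separates a number $g_0$ of pairs which is independent of $j$.

Fix $i\in\{M+1,\dots,2M\}$ and $\epsilon=2^{-1/(2i)}$, and put $h_j=\epsilon^{L-j}+2\epsilon^{L+j}$. We claim that $E^\sigma(\epsilon)\ge g_0+h_j$ whenever $\sigma$ begins in family $j$.

If the first $L+j+1$ channels all belong to family $j$, then the first pair has $\ell_\sigma\le L-j$ and the other two have $\ell_\sigma\le L+j$. This gives the claim. Otherwise, at least $12$ pairs not counted in $g_0$ have $\ell_\sigma\le L+j$. Since $L+j<4i$, they contribute at least $12/4>h_j$.

On the other hand, listing family $j$ first, in the order above, has a cost tending to $g_0+h_j$ as $R\to\infty$. Now $h_j=\epsilon^L(u^{-1}+2u)$ with $u=\epsilon^j$. This is minimal precisely for $u=2^{-1/2}$, that is, for $j=i$. Hence, for large $R$ and every $i$, all optimal permutations at the base $2^{-1/(2i)}$ begin in family $i$. □

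Together with Proposition 2.3, this gives:

**Theorem 2.5.** *The maximum of $\varphi(X)$ over datasets of $N$ points, with any number of channels and any alphabet, is $N^{(1+o(1))N}$.*

### 2.4. Dependence on the Number of Channels

For a real function $f$ on the sets of channels, write

$$F^\sigma(\epsilon)=\sum_{k=1}^nf(J_k^\sigma)\,\epsilon^k .$$

**Lemma 2.6.** *Given $f$ and finitely many bases in $(0,1)$, there is a binary dataset with $n$ channels whose optimal permutations at each of these bases minimise $F^\sigma$.*

*Proof.* Let the word $w\in\{0,1\}^n$ occur $\nu(w)$ times, and put $\hat\nu(S)=\sum_w\nu(w)(-1)^{\sum_{i\in S}w_i}$. Counting the ordered pairs which agree on $I$ gives

$$\hat\nu(\varnothing)^2-2g(I)=2^{-|I|}\sum_{S\subseteq I}\hat\nu(S)^2 .$$

We use this as the definition of $g$ for real $\nu$. Assume $f(\varnothing)=0$, and write $-2^{|I|}f(I)=\sum_{\varnothing\ne S\subseteq I}\mu_S$ by Möbius inversion. Take $C\ge\max|\mu_S|$ and set $\hat\nu(S)=\sqrt{C+\mu_S}$ for $S\neq\varnothing$. Choose $\hat\nu(\varnothing)$ so large that $\nu>0$.

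Then $2g(I)-f(I)$ depends only on $|I|$. By (1), $E^\sigma$ and $F^\sigma$ order the permutations in the same way. The finitely many strict inequalities at the given bases survive a close rational approximation of $\nu$, and also the clearing of denominators. □

**Theorem 2.7.** *The maximum of $\varphi(X)$ over datasets with $n$ channels and any number of points lies between $8^{n/2-O(\sqrt n\log n)}$ and $n^78^{n+1}$. The lower bound holds for binary data.*

*Proof.* The upper bound is in Proposition 2.3. As constant channels may be added, we assume $n=4bK$ with $b=K$ large. Divide the channels into $K$ *registers* of size $4b$.

*Step 1: colours.* Put $Q=\binom{4b}{2b}$ and $q=\lfloor\binom{2b}{b}/(6b)\rfloor$. Colour the $b$-subsets of a register independently and uniformly with $0,\dots,q-1$. A given $2b$-subset misses a given colour with probability at most $e^{-6b}$, and $Qq\le2^{6b}$. So we can fix a colouring in which every $2b$-subset contains all colours.

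Give each $3b$-subset the colour of its complement, and colour the $2b$-subsets bijectively with $0,\dots,Q-1$. Every triple of colours is then realised by nested sets of sizes $b$, $2b$ and $3b$.

Call $\sigma$ *regular* if it consists of $4K$ runs of $b$ channels, with run $s$ taken from register $s\bmod K$. This just prescribes how many channels each prefix has in each register. For $2\le s\le3K-1$, let $u_s$ be the colour of the part of register $s\bmod K$ which lies in $J^\sigma_{sb}$. It has $Q$ possible values if $K<s\le2K$ and $q$ otherwise, and all combinations of values occur.

The register is next used in run $s+K$. Hence $u_s$ can be read from each $J_k^\sigma$ with $sb\le k\le(s+K-1)b$. In particular, $u_s$ and $u_{s'}$ can be read from a common prefix if $|s-s'|<K$.

*Step 2: digits.* Define the *rank* of $s$ by $h(s)=s$ for $s\le2K$ and $h(s)=s-2K+1$ for $s>2K$. Whenever $2\le h<h(s)$, there is an index $s'(s,h)$ of rank $h$ at distance less than $K$ from $s$. Indeed, if $h(s)-h<K$, take $s-h(s)+h$. Otherwise $K<s\le 2K$ and $h\le s-K$, and we take $h+2K-1$.

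With $R=4Q$ and a small $\eta>0$, put

$$\Psi_s(u,t)=u_s^2-2u_sR^{h(s)}\Big(t-\sum_{h=2}^{h(s)-1}R^{-h}u_{s'(s,h)}\Big),\qquad \Psi=\sum_{s=2}^{3K-1}\eta^{h(s)}\Psi_s .$$

Let $v=(v_2,\dots,v_{2K})$ be one of the $q^{K-1}Q^K$ possible values of $(u_2,\dots,u_{2K})$. Put $t_v=\sum_hv_hR^{-h}$ and $u^v_s=v_{h(s)}$. We claim that $u^v$ is the only colour vector minimising $\Psi(\cdot,t_v)$.

Let $u\ne u^v$, and let $h$ be the least rank at which they differ. The terms $\Psi_s$ of smaller rank agree at $u$ and $u^v$. For both vectors, a term of rank $h$ has the form $u_s^2-2u_s(v_h+\theta)$, where $\theta=\sum_{j>h}v_jR^{h-j}\in[0,1/2)$. Its only integer minimiser is $v_h$. Therefore

$$\Psi(u,t_v)-\Psi(u^v,t_v)=c\,\eta^h+O(\eta^{h+1})\quad\text{with }c>0.$$

There are finitely many pairs $(u,v)$, so a small enough $\eta$ proves the claim.

*Step 3: bases.* Every product of colours in $\Psi$ can be read from one prefix. So, for regular $\sigma$,

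$$\Psi(u,t)=\sum_k\psi(J_k^\sigma)-t\sum_s\gamma_su_s$$

with a set function $\psi$ and constants $\gamma_s$. Moreover, $u_s$ can be read from both $J^\sigma_{sb}$ and $J^\sigma_{sb+1}$. Given $\zeta>0$, there is thus an $f$ such that all regular $\sigma$ satisfy

$$F^\sigma(\epsilon)=\zeta\sum_k\psi(J_k^\sigma)(2\epsilon)^k+\sum_s\gamma_su_s\big((2\epsilon)^{sb}-(2\epsilon)^{sb+1}\big).$$

At $\epsilon_v=(1+\zeta t_v)/2$ this equals $\zeta\Psi(u,t_v)+O(\zeta^2)$. Fix $\zeta$ small, and then make $f$ sufficiently large on all sets which are not prefixes of regular permutations. Every minimiser of $F^\sigma(\epsilon_v)$ is now regular with colour vector $u^v$. Lemma 2.6 yields a binary dataset with

$$\varphi(X)\ge q^{K-1}Q^K=2^{6bK-O(b+K\log b)}=8^{n/2-O(\sqrt n\log n)}.\qquad\square$$

### 2.5. Datasets of Polynomial Size

The preceding datasets are very large. Exponential growth also occurs for small ones, and near every base.

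**Theorem 2.8.** *Fix $0<\alpha<\beta<1$. For every $m\ge1$ there is a dataset with $O(m)$ channels and with $O(m^3)$ points and letters, for which at least $2^m$ permutations are needed to attain $E^*$ throughout $(\alpha,\beta)$. The implied constants depend only on $\alpha$ and $\beta$.*

*Proof.* Choose positive integers $u,v,c$ with $\alpha<u/v<\beta$ and $2\beta^c<\min\{1,v\beta-u\}$. For $a\in\{0,1\}^m$, the polynomial

$$P_a(\epsilon)=v\epsilon-u-\sum_{i=1}^ma_i\epsilon^{ci}$$

is negative at $\alpha$ and positive at $\beta$. So it has a zero $\epsilon_a\in(\alpha,\beta)$. Since $\epsilon_a^c<1/2$, no other $P_{a'}$ vanishes there. Write

$$(1-\epsilon)P_a(\epsilon)^2=\sum_{s=0}^{2cm+1}r_s(a)\epsilon^s,$$

and note that $\sum_sr_s(a)=0$ for all $a$.

Arrange the channels in $L=m+2cm+2$ *stages*. Each of the first $m$ stages has two channels, one of them marked. Each later stage has one channel. For a set $I$, let $a_i(I)$ indicate whether it contains the marked channel of stage $i$, and let $y_s(I)$ indicate whether it contains the channel of stage $m+1+s$. Let $\operatorname{top}(I)$ be the highest stage met by $I$, with $\operatorname{top}(\varnothing)=0$, and let $\operatorname{occ}(I)$ be the number of stages met. Put $f=Wf_0+f_1$, where $W$ is chosen below and

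$$f_0(I)=\operatorname{top}(I)-2\operatorname{occ}(I),\qquad f_1(I)=\sum_sy_s(I)\,r_s(a(I)).$$

We have $f_0(I)\ge-\min\{|I|,L\}$, with equality if and only if $I$ meets exactly the stages $1,\dots,\min\{|I|,L\}$. Call such a set *orderly*.

Expanding the square writes $f_1$ as a sum of $O(m^2)$ terms, each a bounded integer times a product of one to three indicators. Each indicator occurs in $O(m)$ terms, and each product of three different indicators in $O(1)$ terms. In particular, adding or removing a channel changes $f_1$ by at most $Cm$, for a constant $C$.

Suppose that $J_k^\sigma$ is the first prefix of $\sigma$ which is not orderly. Let $\sigma'$ have the same first $k-1$ entries and only orderly prefixes. For $j\ge k$, their prefixes of length $j$ differ in at most $2(j-k+1)$ channels. Hence, for $\epsilon<\beta$,

$$F^\sigma(\epsilon)-F^{\sigma'}(\epsilon)\ge\epsilon^k\big(W-2Cm(1-\beta)^{-2}\big),$$

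which is positive for a suitable integer $W=O(m)$. So minimisers have only orderly prefixes.

For such a permutation let $a=a(J_m^\sigma)$. If $m<k\le L$, then $f_1(J_k^\sigma)=\sum_{s<k-m}r_s(a)$ is the coefficient of $\epsilon^{k-m-1}$ in $P_a^2$. For all other $k$ it is zero. Up to a term independent of $\sigma$, we obtain $F^\sigma(\epsilon)=\epsilon^{m+1}P_a(\epsilon)^2$. Thus the $2^m$ bases $\epsilon_a$ require different permutations.

It remains to realise $f$ by data. Let $o_S(I)$ be $1$ if $I$ meets $S$, and $0$ otherwise. The functions $\operatorname{top}$ and $\operatorname{occ}$ are sums of $L$ such functions, with $|S|\le2$ in the case of $\operatorname{occ}$. The product of the indicators of the channels in a set $T$ equals $\sum_{\varnothing\ne S\subseteq T}(-1)^{|S|+1}o_S$. Hence $f=\sum_S\mu_So_S$ with integers $\mu_S$ and $\sum|\mu_S|=O(m^2)$. The negative coefficients have size $O(m)$ for $|S|\le2$ and $O(1)$ for $|S|=3$, and there are none for $|S|>3$.

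Adding one constant to all $\mu_S$ with a given $|S|$ changes $f(I)$ by a function of $|I|$. We may therefore assume $\mu_S\ge0$ and $\sum\mu_S=O(m^3)$. For each $S$ take $\mu_S$ pairs of points differing exactly in the channels of $S$, and give each pair two letters of its own. Then $g-f$ is constant on the non-empty sets, and (1) completes the proof. □

## 3. Approximating All Bases with Few Permutations

We now allow a factor $1+\delta$. We first describe how permutations can be merged, then use this to build small covers, and finally show that their size has the right order.

### 3.1. Merging Permutations

For $\lambda\ge0$, let $J^\sigma(\lambda)$ be the longest prefix of $\sigma$ with $g\le\lambda$, and let $T(\lambda)=\max\{|I|:g(I)\le\lambda\}$. For $k<n$, we have $|J^\sigma(\lambda)|=k$ precisely when $g(J_k^\sigma)\le\lambda<g(J^\sigma_{k+1})$. Therefore

$$E^\sigma(\epsilon)=\int_0^G\epsilon^{|J^\sigma(\lambda)|}\,d\lambda\ \ge\ \int_0^G\epsilon^{T(\lambda)}\,d\lambda=:Z(\epsilon).\tag{2}$$

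**Lemma 3.1.** *Let $(U_\lambda)_{\lambda>0}$ be an increasing family of sets of channels with $g(U_\lambda)\le c\lambda$, where $c\ge1$. Then some permutation satisfies $E^\sigma(\epsilon)\le c\int_0^G\epsilon^{|U_\lambda|}d\lambda$ for all $\epsilon\in(0,1)$.*

*Proof.* Let $\sigma$ have all $U_\lambda$ as prefixes. Then $U_\lambda\subseteq J^\sigma(c\lambda)$. Substitute $c\lambda$ for $\lambda$ in (2). □

The next construction is the usual doubling device, cf. [10] [11]. For $i\in\mathbb Z$, choose a set $I_i$ of size $T(2^i)$ with $g(I_i)\le2^i$. Let $D_\lambda$ be the union of all $I_i$ with $2^i\le\lambda/2$. This family is increasing, and

$$g(D_\lambda)\le\lambda,\qquad|D_\lambda|\ge T(\lambda/4).\tag{3}$$

Lemma 3.1 with $U_\lambda=D_{4\lambda}$ gives:

**Corollary 3.2.** *Every dataset has a $4$-cover consisting of one permutation.*

From now on, let $0<\delta\le1/2$.

**Lemma 3.3.** *For every $\sigma$ there is a permutation $\tilde\sigma$ with $E^{\tilde\sigma}\le(1+\delta)E^\sigma$ and $E^{\tilde\sigma}\le8Z/\delta$ on $(0,1)$.*

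*Proof.* Apply Lemma 3.1 to $U_\lambda=J^\sigma(\lambda)\cup D_{\delta\lambda}$ with $c=1+\delta$. The integral is at most $E^\sigma$ by (2), and at most $4Z/\delta$ by (3). □

### 3.2. Covers of Bounded Size

Write $\epsilon=e^s$ with $s<0$. By Hölder's inequality, $z(s)=\ln Z(e^s)$ and all functions $\ln E^\sigma(e^s)$ are convex. The *bend* of a compact interval is the largest amount by which $z$ lies below its chord over that interval. Put $A=2\ln(1/\delta)$.

We show that an interval of small bend needs few permutations. Bases separated by a large bend depend on separate ranges of $\lambda$, so their permutations can be merged.

**Lemma 3.4.** *For an interval of bend at most $A$, there are at most $13\delta^{-1}\ln(2/\delta)$ permutations whose least cost is at most $e^{2\delta}E^*(e^s)$ throughout the interval.*

*Proof.* Let $l$ be the chord. By (2) and Lemma 3.3, the convex functions

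$$f_\sigma=\ln E^{\tilde\sigma}(e^s)-l(s)+A$$

take values in $[0,H]$, where $H=A+\ln(8/\delta)=3\ln(2/\delta)$. Parametrise the interval affinely by $x\in[0,1]$. By convexity, the slopes of $f_\sigma$ on $[0,1/2]$ are at most $2H$. So the functions $f_\sigma-2Hx$ are non-increasing there, with values in $[-H,H]$.

Cut $[0,1/2]$ into at most $\lceil2H/\delta\rceil$ pieces, on each of which the minimum of these functions drops by at most $\delta$. A function which attains the minimum at the left end of a piece stays within $\delta$ of it on the whole piece. The half $[1/2,1]$ is treated symmetrically.

This selects at most $4H/\delta+2\le13\delta^{-1}\ln(2/\delta)$ permutations $\tilde\sigma$. Their least cost is at most $e^\delta\min_\sigma E^{\tilde\sigma}\le e^\delta(1+\delta)E^*$. □

Let $\pi_s$ be the probability measure on $[0,G]$ with density $w_s(\lambda)=e^{sT(\lambda)-z(s)}$.

**Lemma 3.5.** *If $[s',s'']$ has bend $A$, then there is a $\lambda^*$ such that*

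$$\pi_s\big((\lambda^*,\infty)\big)\le\delta^2\ \text{ for }s\le s',\qquad \pi_s\big([0,\lambda^*]\big)\le\delta^2\ \text{ for }s\ge s''.$$

*Proof.* Let the bend be attained at $\theta s'+(1-\theta)s''$. Then

$$\int_0^G\min\{w_{s'},w_{s''}\}\le\int_0^Gw_{s'}^\theta w_{s''}^{1-\theta}=e^{-A}=\delta^2 .$$

The ratio $w_{s''}/w_{s'}$ is non-decreasing in $\lambda$. So the minimum equals $w_{s''}$ to the left of some point $\lambda^*$, and $w_{s'}$ to its right. This proves the assertions for $s'$ and $s''$. The same monotonicity of ratios shows that $\pi_s([0,\lambda^*])$ is non-increasing in $s$. □

**Theorem 3.6.** *For $0<\delta\le1/2$, every dataset has a $(1+33\delta)$-cover of size at most $39\,\delta^{-1}\ln(2/\delta)$.*

*Proof.* As $S_n$ has only finitely many subsets, it suffices to treat an arbitrary compact interval of values $s<0$. Cut it from left to right at points $s_0<\dots<s_r$, such that each piece $[s_{i-1},s_i]$ has bend $A$, except that the last may have a smaller bend. The process ends because $z$ is uniformly continuous on the interval.

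For $1\le i<r$, let $\lambda_i$ be given by Lemma 3.5 for the $i$-th piece. Put $\lambda_0=0$ and $\lambda_r=\lambda_{r+1}=\infty$. Then

$$\pi_s\big([\lambda_{i-1},\lambda_{i+1}]\big)\ge1-2\delta^2\qquad\text{for }s\in[s_{i-1},s_i].\tag{4}$$

For $1\le i\le r-2$, the distribution function of $\pi_{s_i}$ is at most $\delta^2$ at $\lambda_i$ and at least $1-\delta^2$ at $\lambda_{i+1}$. It vanishes at $0$, and it is concave because the density is non-increasing. Hence

$$\lambda_i\le\frac{\delta^2}{1-\delta^2}\,\lambda_{i+1}\le\delta\lambda_{i+1}.$$

Put $a_i=4\lambda_{i-1}/\delta$ and $b_i=4\lambda_{i+1}/\delta$. It follows that

$$b_i\le\delta a_{i+3}\qquad\text{whenever }i+3\le r.\tag{5}$$

Let $m=\lfloor13\delta^{-1}\ln(2/\delta)\rfloor$, and let $\sigma_{i,1},\dots,\sigma_{i,m}$ be given by Lemma 3.4 for the $i$-th piece, with repetitions if necessary. Fix $j\le m$ and a residue class modulo $3$. With $i\in\{1,\dots,r\}$ running over this class, define the increasing family

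$$U_\lambda=D_{\delta\lambda}\ \cup\bigcup_{i:\ a_i\le\lambda}J^{\sigma_{i,j}}\big(\min\{\lambda,b_i\}\big).$$

The largest index in the union contributes at most $\lambda$ to $g(U_\lambda)$. By (5), the preceding ones contribute at most $\delta\lambda,\delta^2\lambda,\dots$. Together with (3), this gives $g(U_\lambda)\le(1+3\delta)\lambda$. Lemma 3.1 turns each of these $3m$ families into a permutation.

Now let $s\in[s_{i-1},s_i]$ and $\epsilon=e^s$. Choose $j$ with $E^{\sigma_{i,j}}(\epsilon)\le e^{2\delta}E^*(\epsilon)$, and consider the family belonging to $j$ and the class of $i$. For $a_i\le\lambda\le b_i$, the set $U_\lambda$ contains $J^{\sigma_{i,j}}(\lambda)$. For all other $\lambda$, it has at least $T(\delta\lambda/4)$ elements, and $\delta\lambda/4$ lies outside $[\lambda_{i-1},\lambda_{i+1}]$. By (2) and (4),

$$\int_0^G\epsilon^{|U_\lambda|}d\lambda\le E^{\sigma_{i,j}}(\epsilon)+\frac4\delta\cdot2\delta^2Z(\epsilon)\le(e^{2\delta}+8\delta)E^*(\epsilon).$$

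Finally, $(1+3\delta)(e^{2\delta}+8\delta)\le(1+3\delta)(1+12\delta)\le1+33\delta$. □

**Remark 3.7.** *Only monotonicity and subadditivity of $g$ were used. Theorem 3.6 therefore holds for the cost (1) with any monotone subadditive $g$ satisfying $g(\varnothing)=0$, and any positive $G\ge\max g$.*

### 3.3. Sharpness

For $k\ge1$ put

$$\rho_k=\min_{Q>1}\frac{Q}{1-Q^{-k}}=\frac{(k+1)^{1+1/k}}{k}\ \ge\ 1+\frac{\ln(k+1)}k .$$

This ratio is known from the scheduling of contract algorithms on $k$ processors [12]. We include a proof of the finite version that we need. In a list of positive numbers, the *price* of an entry is the sum of the list up to and including that entry.

**Lemma 3.8.** *Let $1\le\rho<\rho_k$, and let $\Lambda$ be large enough. For any $k$ orderings of $\{1,\dots,\Lambda\}$ there is a $t\in\{1,\dots,\Lambda\}$ such that, in all of them, every entry $\ge t$ has price greater than $\rho t$.*

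*Proof.* Choose an integer $t_0$ with $\rho'=\rho(1+1/t_0)<\rho_k$. Suppose that for each $t\in\{t_0,\dots,\Lambda\}$, some entry $\ge t$ has price at most $\rho t$. Delete the entries below $t_0$. Then repeatedly delete an entry for which another one, in any list, is at least as large and no more expensive. Deletions can only lower prices, so the supposition stays true.

There remain entries $t_0\le x_1<\dots<x_r=\Lambda$ with prices $C_1<\dots<C_r$. Taking $t=t_0$ and $t=x_j+1$ gives $C_1\le\rho t_0$ and $C_{j+1}\le\rho'x_j$. Since $x_j\le C_j$, it follows that $r\to\infty$ as $\Lambda\to\infty$.

Put $S_j=x_1+\dots+x_j$. This is the sum, over the lists, of the price of the last entry with index at most $j$. Hence, for $j\ge k+2$,

$$S_j\le C_j+\dots+C_{j-k+1}\le\rho'(S_{j-1}-S_{j-k-1}).$$

The ratios $q_j=S_j/S_{j-1}$ lie in $(1,1+\rho']$. With $Q=\max\{q_{j-1},\dots,q_{j-k}\}$, we obtain

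$$q_j\le\rho'(1-Q^{-k})\le(\rho'/\rho_k)\,Q .$$

So the maximum of $k$ consecutive ratios shrinks at least by the factor $\rho'/\rho_k$ every $k$ steps. For large $r$ this contradicts $q_j>1$. □

**Theorem 3.9.** *For $k\ge1$ and $1\le\rho<\rho_k$, some binary dataset has no $\rho$-cover of size at most $k$.*

*Proof.* Choose $\rho<\rho''<\rho_k$, and take $\Lambda$ from Lemma 3.8 for $\rho''$. Let $X$ consist of $L$ background points and disjoint groups $X_1,\dots,X_\Lambda$ with $|X_i|=i$. Choose $L$ so large that $\rho''L>\rho N$. For each $i$, take $M^i$ channels equal to the indicator function of $X_i$.

Put $\epsilon_t=\exp(-M^{1/2-t})$ for $1\le t\le\Lambda$. As $M\to\infty$, the power $\epsilon_t^\ell$ tends uniformly to $1$ for $\ell\le\Lambda M^{t-1}$, and uniformly to $0$ for $\ell\ge M^t$. Listing the channels of $X_t$ first shows that $E^*(\epsilon_t)\le tN+o(1)$.

A permutation orders the groups by the first appearance of their channels. Given $k$ permutations, take $t$ from Lemma 3.8 for these orderings. In any one of them, let $i$ be the first group with $i\ge t$. At most $\Lambda M^{t-1}$ channels precede its first channel. The groups up to and including $i$ contain more than $\rho''t$ points, and each of these has $\ell_\sigma\le\Lambda M^{t-1}$ with every background point.

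Hence all $k$ permutations cost at least $(1-o(1))\rho''tL$ at $\epsilon_t$, uniformly in their choice. For large $M$ this exceeds $\rho E^*(\epsilon_t)$. □

Since $\rho_1=4$, Corollary 3.2 and Theorems 3.6 and 3.9 combine to give:

**Corollary 3.10.** *The best factor which one permutation can guarantee for all bases, in the worst case over datasets, is exactly $4$. As $\delta\to0$, the least $k$ such that every dataset has a $(1+\delta)$-cover of size at most $k$ is $\Theta(\delta^{-1}\log\delta^{-1})$. Both statements also hold within the class of binary datasets.*

**Remark 3.11.** *The asymptotically optimal permutations of [2] guarantee no constant factor for all bases. In the dataset above, with $L$ large, they list the groups in increasing order. Their ratio to the optimum at $\epsilon_\Lambda$ is then at least $(\Lambda+1)/2-o(1)$, as first $M$ and then $L$ tend to infinity.*

## 4. Conclusion

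The exactly optimal Baire distance can be very sensitive to the base. In the worst case, with the other parameters unrestricted, a dataset needs $2^{\Theta(n)}$ permutations in terms of its channels and $N^{(1+o(1))N}$ in terms of its points. Once a factor $1+\delta$ is accepted, the worst case drops to $\Theta(\delta^{-1}\log\delta^{-1})$, whatever the size of the data.

Three questions remain open. The exponential growth rate in $n$ is only located between $\sqrt8$ and $8$. For $k\ge2$, we do not know whether $k$ permutations always achieve the factor $\rho_k$. Finally, Theorem 3.6 starts from exact optima, and we have not shown that covers of this size can be found efficiently.
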